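# Schmidt expansions of Gaussian random fields on the product of spheres: A Weyl law for arbitrary spectra

Claude

*Autonomous unpublished manuscript*

**Abstract:** The best approximation of a realization of a field on $\mathbb S^{d_1}\times\mathbb S^{d_2}$ by $n$ separable functions is given by its Schmidt, or empirical orthogonal function, expansion. We prove that, for every isotropic Gaussian field with $\max(d_1,d_2)\ge2$, the eigenvalues of this expansion are almost surely asymptotically deterministic. Up to factors $1+o(1)$ in the index and in the value, they are the quantiles of a measure obtained from the angular power spectrum by a fixed point equation. No rate of decay, monotonicity or separability is assumed. On the torus the law is false in general, and true under a doubling condition. For power-law spectra we deduce exact asymptotics of the optimal error. The proof rests on a dimension-free estimate, valid at every scale, for Gaussian matrices with independent entries whose columns form growing blocks of comparable variances.

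**MSC2020 subject classifications:** Primary 60G60; secondary 60B20, 60G15, 41A46, 62H25.

**Keywords and phrases:** Dyson equation, empirical orthogonal functions, Karhunen-Loève, low-rank approximation, mixed smoothness, singular values.

## 1. Introduction

The purpose of this paper is to determine how well a single realization of an isotropic Gaussian random field on a product of spheres can be approximated by a sum of $n$ separable functions.

Such fields describe global, seasonal and directional data. Alegría et al. (2024) developed their theory, stressing that the two coordinates may differ in regularity and that the covariance need not factorize. They also bounded the error of the truncated Karhunen-Loève expansion. As this is a double series, a region of truncation has to be chosen: they use discs in the theory and rectangles in the data analyses.

Each such truncation is a finite sum of products $\phi(x_1)\psi(x_2)$. One may therefore ask for the best sum of $n$ products, with factors that may depend on the realization. It is given by the expansion of Schmidt (1907), known in the geosciences as the expansion in empirical orthogonal functions (Lorenz, 1956; Hannachi et al., 2007). Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are a standard summary of a space-time field. They are random, and they need not decay at the same rate as the eigenvalues of the covariance.

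Worst-case rates over smoothness classes are known (Temlyakov, 1989; Griebel and Harbrecht, 2014). For a Gaussian field, the $\lambda_n$ are the squared singular values of one infinite random matrix with unequal variances, and three lines of work are relevant. Noncommutative Khintchine inequalities and their refinements give Schatten and other symmetric norms up to constant factors (Lust-Piquard, 1986; Pisier and Ricard, 2017; Latała et al., 2018; Cadilhac, 2018). The Dyson equation describes large matrices with a bounded variance profile (Girko, 1990; Shlyakhtenko, 1996; Hachem et al., 2007; Alt et al., 2017), and there are dimension-free versions for independent, identically distributed samples (Cheng and Montanari, 2024; Cheng, 2026). Finally, Bandeira et al. (2023) compare arbitrary Gaussian matrices with a free model. Their errors are absolute, and their bound on the spectrum involves the dimension.

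Here the dimension is infinite, the variances are arbitrary, and $\lambda_n\to0$, so errors must be small relative to $\lambda_n$ and to $n$. To our knowledge, no earlier result provides this.

The *contributions* of the paper are the following.

(a) We prove a *non-asymptotic law* for the singular values of Gaussian matrices with independent entries, under a block condition on the columns. It is uniform in the scale and in the dimensions (Theorem 3.3).

(b) We deduce an *almost sure Weyl law*, and the optimal error of rank $n$, for every isotropic Gaussian field with $\max(d_1,d_2)\ge2$ (Corollary 3.4).

(c) We show that the *torus* is a true exception (Proposition 3.5).

(d) We obtain *exact rates* for power-law spectra. For spectra of product type, the smoothness exponents of the two spheres add up (Theorem 4.1 and Corollary 4.2).

The proof of (a) has three steps. We first shrink the rows and columns that are much too large for the scale under study. We then show that the eigenvalues above this scale are created by a set of indices whose size is comparable with their number. Lastly, we compute the effect of this set by the method of moments.

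Several ingredients come from earlier work. Rescaling rows and columns through the Dyson equation appears in Landa et al. (2026), and Zhao (2026) removes boundedness assumptions by rescaling in another matrix model. Our supersolutions come from the norm formula of Lehner (1999). The use of moments of different orders at different scales is inspired by Latała et al. (2018), and the spectral shift function is that of Krein (1953).

Section 2 fixes the setting. Section 3 contains (a), (b) and (c), Section 4 contains (d), and Section 5 offers some final remarks. All proofs are collected in the Appendix.

*Notation:* The letters $c$ and $C$ stand for positive constants that may change from line to line. We write $f\sim g$ when $f/g\to1$. The operator norm is $\|\cdot\|$.

## 2. Gaussian random fields on the product of spheres

Let $D_k(d)$ be the dimension of the space of spherical harmonics of degree $k$ on $\mathbb S^d$. As $k\to\infty$,

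$$D_k(d)\sim\frac{2k^{d-1}}{(d-1)!},\qquad \sum_{l\le k}D_l(d)\sim\frac{2k^d}{d!}.\tag{2.1}$$

Let $(Y_i)_{i\ge1}$ and $(Y_j')_{j\ge1}$ be real orthonormal bases of spherical harmonics on $\mathbb S^{d_1}$ and $\mathbb S^{d_2}$, listed by increasing degree. Every centred, mean square continuous, isotropic Gaussian field on the product has the form

$$Z(x_1,x_2)=\sum_{i,j\ge1}\sqrt{s_{ij}}\,g_{ij}\,Y_i(x_1)Y'_j(x_2),\tag{2.2}$$

where the $g_{ij}$ are independent standard normal variables (Alegría et al., 2026, Theorem 3.2). Here $s_{ij}=B_{\mathbf k}$ when $Y_i$ and $Y_j'$ have degrees $\mathbf k=(k_1,k_2)$. The *angular power spectrum* $(B_{\mathbf k})$ is any non-negative sequence with $\sum_{\mathbf k}B_{\mathbf k}D_{k_1}(d_1)D_{k_2}(d_2)<\infty$. From now on, "isotropic Gaussian field" means a field of the form (2.2).

More generally, a *profile* is a non-negative summable array $S=(s_{ij})_{i,j\ge1}$. The matrix $X=(\sqrt{s_{ij}}g_{ij})$ is then almost surely Hilbert-Schmidt. We denote the eigenvalues of $XX^\top$ by $\lambda_1\ge\lambda_2\ge\cdots$, and set

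$$n_X(t):=\#\{n:\lambda_n>t\},\qquad e_n^2:=\sum_{m>n}\lambda_m.$$

For the field (2.2), Schmidt's theorem gives

$$e_n=\min_{\phi_m,\psi_m}\Big\|Z-\sum_{m=1}^n\phi_m\otimes\psi_m\Big\|_{L^2(\mathbb S^{d_1}\times\mathbb S^{d_2})}.$$

## 3. The law of the Schmidt eigenvalues

### 3.1. The deterministic spectrum

Given a profile $S$ and $t>0$, consider the Dyson equations

$$u_i=\Big(1+\frac1t\sum_js_{ij}v_j\Big)^{-1},\qquad v_j=\Big(1+\frac1t\sum_is_{ij}u_i\Big)^{-1}.\tag{3.1}$$

The following statement is classical for finite matrices.

**Proposition 3.1.** *The system (3.1) has a unique solution with entries in $(0,1]$. There is a unique measure $\nu$ on $(0,\infty)$ such that, for all $t>0$,*

$$\mathcal N(t):=\sum_i(1-u_i)=\sum_j(1-v_j)=\int\frac{\lambda}{\lambda+t}\,d\nu(\lambda).\tag{3.2}$$

*It has bounded support, and $\int\lambda\,d\nu=\sum_{i,j}s_{ij}$.*

The deterministic counterparts of $n_X$, $\lambda_n$ and $e_n$ are

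$$n_S(t):=\nu((t,\infty)),\qquad\bar\lambda(x):=\inf\{t>0:n_S(t)<x\},\qquad\bar e(x)^2:=\int_x^\infty\bar\lambda(y)\,dy.$$

For an isotropic field, uniqueness implies that $u_i$ and $v_j$ depend only on the degrees. The sums in (3.1) then become $\sum_{k_2}B_{\mathbf k}D_{k_2}(d_2)v_{k_2}$ and $\sum_{k_1}B_{\mathbf k}D_{k_1}(d_1)u_{k_1}$.

### 3.2. Main results

**Definition 3.2.** Let $\Lambda\ge1$ and $0<\rho\le1$. A profile is *$(\Lambda,\rho)$-admissible* if there are integers $0=j_0<j_1<\cdots$ such that the blocks $J_\ell=(j_{\ell-1},j_\ell]\cap\mathbb N$ satisfy

$$|J_\ell|\ge\Lambda^{-1}j_\ell^{\rho},\qquad s_{ij}\le\Lambda s_{ij'}\quad\text{for all } i\text{ and all }j,j'\in J_\ell.$$

Nothing is required of different rows, or of columns in different blocks.

**Theorem 3.3.** *Let $S$ be $(\Lambda,\rho)$-admissible.*

(i) *For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,\Lambda,\rho)$ such that, for each $t>0$ and $r\ge1$, with probability at least $1-Cr^{-\rho/4}$,*

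$$n_X((1+\varepsilon)t)\le(1+\varepsilon)n_S(t)+r,\qquad n_S((1+\varepsilon)t)\le(1+\varepsilon)n_X(t)+r.\tag{3.3}$$

(ii) *Almost surely, for every $\varepsilon\in(0,1)$ and all sufficiently large $n$,*

$$(1-\varepsilon)\,\bar\lambda((1+\varepsilon)n)\le\lambda_n\le(1+\varepsilon)\,\bar\lambda((1-\varepsilon)n),\tag{3.4}$$

$$(1-\varepsilon)\,\bar e((1+\varepsilon)n)\le e_n\le(1+\varepsilon)\,\bar e((1-\varepsilon)n).\tag{3.5}$$

On a sphere of dimension at least two, the eigenspaces provide the blocks automatically.

**Corollary 3.4.** *Let $Z$ be an isotropic Gaussian field on $\mathbb S^{d_1}\times\mathbb S^{d_2}$.*

(i) *If $\max(d_1,d_2)\ge2$, then (3.3)–(3.5) hold for every angular power spectrum. One may take $\rho=1/2$, and $C$ depends only on $\varepsilon,d_1,d_2$.*

(ii) *If $d_1=d_2=1$, they hold provided that $B_{k_1,k_2}\le\Lambda B_{k_1,l}$ for some $\Lambda$ and all $k_1\ge0$, $k_2\ge1$ and $k_2/2\le l\le2k_2$.*

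Some condition on the torus is needed.

**Proposition 3.5.** *Let $d_1=d_2=1$, let $B_{k,k}=k^{-2}$ for $k\ge1$, and let all other coefficients vanish. Then, almost surely,*

$$n^2\lambda_n\to\Big(2\sqrt\pi-\sqrt{\pi/2}\Big)^2,\qquad\text{whereas}\qquad n^2\bar\lambda(n)\to\Big(\frac{16\sqrt2}{3\pi}\Big)^2.$$

*The ratio of the limits is about $0.91$, so (3.4) fails.*

**Remark 3.6.** (a) The cases covered by Corollary 3.4(i) include the space-season domain $\mathbb S^2\times\mathbb S^1$.

(b) If $\bar\lambda$ is regularly varying, (3.4) says that $\lambda_n\sim\bar\lambda(n)$ almost surely.

(c) The errors in (3.3) are relative to the number of eigenvalues above $t$. For irregular spectra, this number can be far smaller than the effective dimension $\mathcal N(t)$.

## 4. Smoothness and exact rates

For $\alpha>1$ we set

$$c_\alpha:=\int_0^\infty\frac{dx}{1+x^\alpha}=\frac{\pi/\alpha}{\sin(\pi/\alpha)}.$$

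**Theorem 4.1.** *Let $f:(0,\infty)^2\to(0,\infty)$ be non-increasing in each variable and homogeneous of degree $-1-\gamma$, with $\gamma>1$ and $\sum_{i,j\ge1}f(i,j)<\infty$. Let $S$ be a profile with $s_{ij}\sim f(i,j)$ as $\min(i,j)\to\infty$. Then there is $C_f\in(0,\infty)$, depending only on $f$, such that almost surely*

$$\lambda_n\sim C_f\,n^{-\gamma},\qquad e_n^2\sim\frac{C_f}{\gamma-1}\,n^{1-\gamma}.$$

*If $f(x,y)=b\,x^{-\alpha}y^{-\beta}$ with $\alpha,\beta>1$, then $\gamma=\alpha+\beta-1$ and $C_f=b\,c_\alpha^\alpha c_\beta^\beta c_\gamma^{-\gamma}$.*

**Corollary 4.2.** *Let $Z$ be an isotropic Gaussian field on $\mathbb S^{d_1}\times\mathbb S^{d_2}$, with $1\le d_1\le d_2$.*

(i) *Suppose that $B_{\mathbf k}\sim b\,k_1^{-d_1-2h_1}k_2^{-d_2-2h_2}$ as $\min(k_1,k_2)\to\infty$, where $b,h_1,h_2>0$. Put $\alpha_i=1+2h_i/d_i$ and $\gamma=\alpha_1+\alpha_2-1$. Then, almost surely,*

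$$\lambda_n\sim b\,c_\gamma^{-\gamma}\prod_{i=1}^2\Big(\frac{2c_{\alpha_i}}{d_i!}\Big)^{\alpha_i}n^{-\gamma}.$$

*In particular, $n^{h_1/d_1+h_2/d_2}e_n$ converges to a positive constant.*

(ii) *Suppose that $B_{\mathbf k}=(\tau^2+|\mathbf k|^2)^{-\delta}$, with $\tau>0$ and $2\delta>d_1+d_2$. Put $\gamma=(2\delta-d_2)/d_1$. Then $n^\gamma\lambda_n$ converges almost surely to a positive constant that does not depend on $\tau$. If $d_1<d_2$, this constant is*

$$\frac{\Gamma(d_2/2)\,\Gamma(\delta-d_2/2)}{(d_2-1)!\;\Gamma(\delta)}\Big(\frac2{d_1!}\Big)^{\gamma}.$$

**Remark 4.3.** (a) For spectra that are exactly of product type, $h_1$ and $h_2$ are the critical indices of dominating mixed smoothness (Alegría et al., 2026). The two marginal covariance operators then have eigenvalues of orders $n^{-\alpha_1}$ and $n^{-\alpha_2}$. The eigenvalues of a realization decay strictly faster than both.

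(b) The spectrum in (ii) is the one simulated on the torus by Alegría et al. (2024). Their truncation at radius $R$ has rank $O(R^{d_1})$ and root mean square error $O(R^{-\delta+(d_1+d_2)/2})$. By (ii), no approximation of that rank has a better order, even if it is adapted to the realization.

(c) Theorem 4.1 also applies to the Brownian sheet on $[0,1]^2$, whose profile is $s_{ij}=\pi^{-4}(i-\frac12)^{-2}(j-\frac12)^{-2}$. It gives, almost surely,

$$\lambda_n\sim\frac{81\sqrt3}{128\pi^3}\,n^{-3}.$$

## 5. Final remarks

Outside the torus, isotropy alone makes the Schmidt spectrum of a Gaussian field asymptotically deterministic. This provides a theoretical reference for the eigenvalues found in an empirical orthogonal function analysis. Our results concern a field observed on the whole domain, and the constant in Theorem 3.3 is far from optimal. Discrete observations, the fluctuations of $\lambda_n$ and the shape of the eigenfunctions are left open.

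## 6. Appendix

Let $\mathcal V$ be the disjoint union of the row and column indices. We extend $S$ to a symmetric array $(s_{ab})_{a,b\in\mathcal V}$ with zero diagonal blocks, and set

$$H:=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad\sigma^2:=\sup_a\sum_bs_{ab},\qquad\kappa:=\sup_{a,b}s_{ab}\le\sigma^2.$$

Let $\mu_a$ be the spectral measure of $H^2$ at the basis vector with index $a$. Then $\sum_a\mu_a((t,\infty))=2n_X(t)$.

For $\theta\in[0,1]^{\mathcal V}$ and $\Theta=\operatorname{diag}(\theta)$, the matrix $H^\theta=\Theta H\Theta$ has the profile $S^\theta=(\theta_a^2\theta_b^2s_{ab})$. All associated objects carry the superscript $\theta$. When $\theta$ is the indicator of the complement of a finite set $F$, we write $X^{-F}$ and $S^{-F}$.

### 6.1. Moments and the measure $\nu$

Define $M_0(a)=1$ and

$$M_{p+1}(a)=\sum_{l=0}^pM_{p-l}(a)\sum_bs_{ab}M_l(b).\tag{6.1}$$

Comparison with the Catalan recursion gives $M_p(a)\le(4\sigma^2)^p$.

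**Lemma 6.1.** *Let $\sigma\le\sigma_0$ and $p\ge1$. There is $C=C(p,\sigma_0)$ such that*

$$M_p(a)\le\mathbb E(H^{2p})_{aa}\le C\sum_bs_{ab},\qquad\mathbb E\big((H^{2p})_{aa}-M_p(a)\big)^2\le C\kappa.$$

*Proof.* Expand $(H^{2p})_{aa}$ over closed walks from $a$, and apply Wick's formula with $\mathbb EH_{ab}H_{cd}=s_{ab}(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})$. A pairing of the steps, with an orientation for each pair, glues the walk into a connected rooted multigraph with $p$ edges. Its contribution is the product of the edge variances, summed over the labels of the vertices other than the root.

Sum these labels along a spanning tree, starting from the leaves. Each contribution is at most $\sigma^{2p-2}\sum_bs_{ab}$, and it is at most $\kappa\sigma^{2p-2}$ if the graph is not a tree. The gluings that produce trees are the contours of plane trees. Splitting at the first return to the root shows that their total satisfies (6.1). This proves the first claim, and also $\mathbb E(H^{2p})_{aa}=M_p(a)+O(\kappa)$.

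For the second moment there are two closed walks with a common root. A closed walk on a tree crosses each edge an even number of times. Hence a gluing that produces a tree never pairs steps of different walks, and these gluings contribute $M_p(a)^2$. The others contribute $O(\kappa)$. □

*Proof of Proposition 3.1.* The *$m$-lift* of $S$ is obtained by replacing each index by $m$ copies and $s_{ab}$ by $s_{ab}/m$. Call the corresponding matrix $X_{(m)}$. Lifting preserves the row sums and the numbers $M_p(a)$, and divides $\kappa$ by $m$.

By Lemma 6.1, the measures $\mathbb E\mu_a$ of the lifts converge, weakly and with all moments, to a probability measure $\nu_a$ on $[0,4\sigma^2]$ with moments $M_p(a)$. Let $\nu$ be the restriction to $(0,\infty)$ of the sum of $\nu_a$ over the row indices. Dominated convergence gives

$$m^{-1}\,\mathbb E\operatorname{tr}\varphi\big(X_{(m)}X_{(m)}^\top\big)\to\int\varphi\,d\nu\tag{6.2}$$

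for continuous $\varphi$ with $|\varphi(\lambda)|\le c(\lambda+\lambda^p)$. Using $X_{(m)}^\top X_{(m)}$ instead, we see that the column indices give the same $\nu$. Thus $\sum_a\nu_a((t,\infty))=2n_S(t)$, and $\int\lambda\,d\nu=\sum_{i,j}s_{ij}$.

Put $w_a=\int t(t+\lambda)^{-1}d\nu_a$. For large $t$, expansion in powers of $1/t$ turns (6.1) into

$$w_a=\big(1+t^{-1}(Sw)_a\big)^{-1},$$

which is (3.1). Analytic continuation extends this to all $t>0$. Formula (3.2) follows, and it determines $\nu$ by Stieltjes inversion.

Finally, let $w$ and $w'$ be two solutions in $(0,1]$. Both are at least $t/(t+\sigma^2)$, so $\varrho:=\sup_a\max(w_a/w'_a,w'_a/w_a)$ is finite. The equation gives $\varrho-1\le(\varrho-1)\sigma^2/(t+\sigma^2)$, whence $\varrho=1$. □

By (6.2), $m^{-1}\mathbb E\,n_{X_{(m)}}(t)\to n_S(t)$ whenever $t$ is not an atom of $\nu$. Inequalities between counting functions therefore pass from the lifts to $n_S$, first outside the atoms and then everywhere by right continuity. In particular, the min-max principle gives

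$$n_{X^\theta}\le n_X\le n_{X^{-F}}+|F|,\qquad n_{S^\theta}\le n_S\le n_{S^{-F}}+|F|.\tag{6.3}$$

### 6.2. Two comparison lemmata

**Lemma 6.2.** *Let $\theta\in(0,1]^{\mathcal V}$ be equal to $1$ outside a finite set $F$. For $0<t\le3$ and $0<\varepsilon<1$,*

$$n_X(t)\le n_{X^\theta}((1-\varepsilon)t)+\frac{20}\varepsilon\sum_{a\in F}\int\frac{d\mu_a^\theta(\lambda)}{1+\lambda}.$$

*The same holds with $n_S,n_{S^\theta},\nu_a^\theta$ in place of $n_X,n_{X^\theta},\mu_a^\theta$.*

*Proof.* We prove the first inequality for $t\le4$; the second then follows by lifting. Let $y=\sqrt t$, let $\Sigma$ be the sum over $F$ in the statement, and let $\Pi$ be the projection onto the coordinates in $F$. Apply $\Theta^{-1}$ to the spectral subspace of $H$ for $(y,\infty)$. We get a space of dimension $n_X(t)$ whose non-zero vectors satisfy

$$\langle H^\theta x,x\rangle>y\|\Theta x\|^2\ge y\big(\|x\|^2-\|\Pi x\|^2\big).$$

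Let $P$ be the spectral projection of $H^\theta$ for $[-2,2]$. Then $\operatorname{tr}P\Pi P\le5\Sigma$, so $P\Pi P$ has at most $20\Sigma/\varepsilon$ eigenvalues above $\varepsilon/4$. If $x$ is orthogonal to the corresponding eigenvectors, then

$$\|\Pi x\|^2\le2\|\Pi Px\|^2+2\|x-Px\|^2\le\tfrac\varepsilon2\|Px\|^2+2\|x-Px\|^2.$$

Hence $H^\theta-y(1-\frac\varepsilon2)P+y(I-P)$ is positive definite on a space of dimension at least $n_X(t)-20\Sigma/\varepsilon$. Since $y\le2$, the positive eigenvalues of this operator correspond exactly to the eigenvalues of $H^\theta$ above $y(1-\varepsilon/2)$. It remains to note that $(1-\varepsilon/2)^2\ge1-\varepsilon$. □

For a finite set $F$, define the spectral shift functions

$$\xi:=n_X-n_{X^{-F}},\qquad\bar\xi:=n_S-n_{S^{-F}}.$$

By (6.3), both take values in $[0,|F|]$.

**Lemma 6.3.** *Let $\varphi$ be bounded and continuous on $[0,\infty)$, and let $\eta,\sigma_0>0$. There is $C=C(\varphi,\eta,\sigma_0)$ such that, if $\sigma\le\sigma_0$, then for each finite $F$, with probability at least $1-C\kappa^{1/4}$,*

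$$\Big|\sum_{a\in F}\int\varphi\,d(\mu_a-\nu_a)\Big|\le\eta|F|,\qquad\Big|\int_0^\infty\varphi\,(\xi-\bar\xi)\,d\lambda\Big|\le\eta|F|.$$

*Proof.* We first show that, for a polynomial $\varphi$, both left-hand sides have expectation at most $C\kappa^{1/4}|F|$. For the first one, this is Lemma 6.1.

For the second, let $H_u$ correspond to $\theta=u$ on $F$ and $\theta=1$ elsewhere. Then

$$\frac d{du}\operatorname{tr}H_u^{2p}=\frac{4p}u\sum_{a\in F}(H_u^{2p})_{aa},\qquad\operatorname{tr}H^{2p}=2p\int_0^\infty\lambda^{p-1}n_X(\lambda)\,d\lambda.$$

Consequently

$$\int_0^\infty\lambda^{p-1}\xi(\lambda)\,d\lambda=2\sum_{a\in F}\int_0^1(H_u^{2p})_{aa}\frac{du}u.$$

Let $M_p(a;u)$ be the numbers (6.1) for the profile of $H_u$. For $a\in F$, the row sum of this profile at $a$ is at most $u^2\sigma_0^2$. Lemma 6.1 thus gives $\mathbb E(H_u^{2p})_{aa}\le Cu^2$ and

$$\mathbb E\big|(H_u^{2p})_{aa}-M_p(a;u)\big|\le C\min(\sqrt\kappa,u^2)\le C\kappa^{1/4}u.$$

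By lifting and dominated convergence, the integral identity also holds with $\bar\xi$ and $M_p(a;u)$. The claim for polynomials follows.

For general $\varphi$, choose polynomials $\psi_-\le\varphi\le\psi_+$ on $[0,\infty)$ with $\psi_+-\psi_-\le\eta/(2+8\sigma_0^2)$ on $[0,4\sigma_0^2]$. They are obtained from a Weierstrass approximation on a slightly larger interval, by adding and subtracting a small constant and a high power. The measures $\mu_a$ and $\xi\,d\lambda$ are positive, while $\nu_a$ and $\bar\xi$ are supported in $[0,4\sigma_0^2]$. Markov's inequality for $\psi_\pm$ completes the proof. □

### 6.3. A dimension-free bound for the norm

Define $(\mathcal Tw)_a:=1+w_a(Sw)_a$. By (6.1) and induction,

$$\sum_{p\le l}M_p(a)\le(\mathcal T^l\mathbf 1)_a\le\sum_{p<2^l}M_p(a).\tag{6.4}$$

A *supersolution* is a bounded vector $w\ge\mathbf 1$ with $\mathcal Tw\le w$. It remains a supersolution when entries of $S$ are decreased. If one exists, (6.4) gives $\sum_pM_p(a)\le w_a$, and so $n_S(1)=0$. The next lemma is the random counterpart of this fact.

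**Lemma 6.4.** *Suppose that $S$ has a supersolution bounded by $W$, and that $s_{ij}\le K\max(j,r)^{-\rho}$ for some $r\ge1$. Then, for every $\varepsilon>0$,*

$$\mathbb P(\|X\|^2>1+\varepsilon)\le C/r,\qquad C=C(\varepsilon,K,\rho,W).$$

*Proof.* Choose $\eta\in(0,1)$ with $(1+\eta)^6\le1+\varepsilon$.

*Step 1: high moments.* We claim that any profile with a supersolution bounded by $W$ satisfies

$$\mathbb E(H^{2p})_{aa}\le2W(1+\eta)^{2p}\qquad\text{if }2p+1\le L_0:=c(\eta,W)\,\kappa^{-1/2}.\tag{6.5}$$

It suffices to treat finite matrices. In this step, replace $H$ by $H/(1+\eta)$ and the supersolution $w$ by $(1+\eta)w$. With $W_1=2W$, we then have

$$1\le w_a\le W_1,\qquad1+w_a(Sw)_a\le w_a-\eta,\qquad(Sw)_a\le1-1/W_1.\tag{6.6}$$

For a list $\pi=((a_1,b_1),\dots,(a_k,b_k))$ of pairs of indices, put

$$Q_L(\pi):=\sum_{l_1+\dots+l_k\le L}\mathbb E\prod_{q=1}^k(H^{l_q})_{a_qb_q}.$$

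All terms are non-negative, because the entries are independent centred Gaussians. Let $\omega(a,a)=w_a$, let $\omega(a,b)=1$ for $a\ne b$, and let $\omega(\pi)=\prod_q\omega(a_q,b_q)$. We prove by induction on $L+k\le L_0$ that $Q_L(\pi)\le\omega(\pi)$. This is clear if $k=0$ or $L<0$.

Write $\pi=((a,b),\pi')$. The terms with $l_1=0$ give $\delta_{ab}Q_L(\pi')$. In the others, write $(H^{l_1})_{ab}=\sum_cH_{ac}(H^{l_1-1})_{cb}$ and integrate by parts in $H_{ac}$, using

$$\frac{\partial(H^l)_{xy}}{\partial H_{ac}}=\sum_{l'+l''=l-1}\Big[(H^{l'})_{xa}(H^{l''})_{cy}+(H^{l'})_{xc}(H^{l''})_{ay}\Big].$$

This produces $2k$ sums of the form $\sum_cs_{ac}Q_{L-2}(\cdots)$, each with a list of $k+1$ pairs. One of them is

$$\sum_cs_{ac}Q_{L-2}((c,c),(a,b),\pi')\le(Sw)_a\,\omega(a,b)\,\omega(\pi').$$

In each of the others, $c$ occurs in two different pairs. There we use $s_{ac}\le\kappa$ and

$$\sum_cQ_{L-2}((c,x),(c,y),\pi'')\le L\,Q_{L-2}((x,y),\pi'').$$

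The resulting list consists of $\pi'$ and one new pair, or of $\pi'$ with one pair replaced by two. By induction, each of these sums is at most $\kappa LW_1^2\omega(\pi')$. Therefore

$$Q_L(\pi)\le\omega(\pi')\Big[\delta_{ab}+(Sw)_a\,\omega(a,b)+2\kappa L_0^2W_1^2\Big].$$

Choose $c(\eta,W)$ so that the last term in the bracket is at most $\min(\eta,1/W_1)$. By (6.6), the bracket is then at most $\omega(a,b)$. This closes the induction, and the list $\pi=((a,a))$ gives (6.5).

*Step 2: removing columns.* We may assume that $r$ is large. Let $X_0=X$. For $\ell\ge1$, let $X_\ell$ be $X$ with the columns $j\le2^\ell r$ set to zero. The variances in $X_\ell$ are at most $K(2^\ell r)^{-\rho}$, so (6.5) applies to $X_\ell$ with $p=p_\ell:=\lceil(2^\ell r)^{\rho/3}\rceil$.

Put $A_\ell=X_\ell X_\ell^\top$, so that $A_\ell\ge A_{\ell+1}$. Monotonicity of the eigenvalues and convexity of $A\mapsto\operatorname{tr}A^p$ give

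$$\|X_\ell\|^{2p}-\|X_{\ell+1}\|^{2p}\le\operatorname{tr}A_\ell^p-\operatorname{tr}A_{\ell+1}^p\le p\operatorname{tr}\big(A_\ell^{p-1}(A_\ell-A_{\ell+1})\big)=p\sum_{j\le2^{\ell+1}r}\big((X_\ell^\top X_\ell)^p\big)_{jj}.$$

By (6.5) and Markov's inequality, the right-hand side is at most $(1+\eta)^{4p_\ell}$ for all $\ell$, except on an event of probability at most

$$\sum_{\ell\ge0}2^{\ell+2}rWp_\ell(1+\eta)^{-2p_\ell}\le C/r.$$

Outside this event, the numbers $y_\ell=\max(\|X_\ell\|,(1+\eta)^2)$ satisfy $y_\ell\le2^{1/(2p_\ell)}y_{\ell+1}$. Now $\|X_\ell\|\to0$, and $\sum_\ell1/p_\ell\le Cr^{-\rho/3}$. Hence $\|X\|\le(1+\eta)^3$ when $r$ is large. □

### 6.4. Two rescalings of the profile

We use the following observation twice. Let $\chi_a$, $a\in\mathcal V$, be continuous functions on $[0,1]^{\mathcal V}$ with the product topology, such that $\chi_a(\theta)<0$ whenever $\theta_a=0$. By the Schauder-Tychonoff theorem, the map that sends $\theta$ to the coordinatewise projection of $\theta-\chi(\theta)$ onto $[0,1]$ has a fixed point. At this point, for every $a$,

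$$\theta_a>0,\qquad\chi_a(\theta)\le0,\qquad\chi_a(\theta)=0\ \text{ if }\theta_a<1.\tag{6.7}$$

Since $S$ is summable, the moments $M_p^\theta(a)$, the measures $\nu_a^\theta$ and the iterates of $\mathcal T$ for $S^\theta$ depend continuously on $\theta$.

**Lemma 6.5.** *Let $S$ be $(\Lambda,\rho)$-admissible and $0<\zeta\le1/16$. There is $\theta\in(0,1]^{\mathcal V}$ such that:*

(i) *$F=\{a:\theta_a<1\}$ is finite, and $\int(1+\lambda)^{-1}d\nu_a^\theta=\zeta$ for $a\in F$;*

(ii) *the row sums of $S^\theta$ are at most $\zeta^{-2}$, and $s^\theta_{ij}\le\Lambda^3\zeta^{-2}j_\ell^{-\rho}$ for $j\in J_\ell$.*

*Proof.* Let $w_a=\int(1+\lambda)^{-1}d\nu_a^\theta$, and apply (6.7) with $\chi_a=\zeta-w_a$. Then $w_a\ge\zeta$, with equality on $F$. Each $a\in F$ has $\nu_a^\theta((3,\infty))\ge1-4\zeta$, so $F$ is finite. The Dyson equation at $t=1$ gives

$$\zeta\sum_bs_{ab}^\theta\le(S^\theta w)_a=1/w_a-1\le1/\zeta.$$

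For a column $j$, put $y_j=\sum_is_{ij}\theta_i^2w_i$. Then $\theta_j^2y_j=1/w_j-1$, and therefore $\theta_j^2=\min\{1,(\zeta^{-1}-1)/y_j\}$. Within a block, the $y_j$ agree up to a factor $\Lambda$, and hence so do the $\theta_j^2$. Thus $s_{ij}^\theta\le\Lambda^2s^\theta_{ij'}$ for $j,j'\in J_\ell$. Averaging over $j'$ gives $s_{ij}^\theta\le\Lambda^2\zeta^{-2}/|J_\ell|$, which proves (ii). □

**Lemma 6.6.** *For $0<\varepsilon<1$ there are $c_0>0$ and $W$, depending only on $\varepsilon$, with the following property. For every profile $S$ there is $\theta\in(0,1]^{\mathcal V}$ such that:*

(i) *$F=\{a:\theta_a<1\}$ is finite, and $\nu_a^\theta((1-\varepsilon,\infty))\ge c_0$ for $a\in F$;*

(ii) *$(1+\varepsilon)^{-3}S^{-F}$ has a supersolution bounded by $4W$.*

*Proof.* Choose an integer $L$ with $W:=(1+\varepsilon)^L\ge2/\varepsilon$. Let $\mathcal T$ refer to $S^\theta$, and put $w^{(l)}=\mathcal T^l\mathbf 1$. These vectors increase with $l$. Apply (6.7) with $\chi_a=w_a^{(L)}-W$.

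The row sums of $S^\theta$ equal $w_a^{(1)}-1\le W$, so $\nu_a^\theta$ is supported in $[0,4W]$. For $a\in F$, (6.4) gives

$$W=w_a^{(L)}\le\int\sum_{p<2^L}\lambda^p\,d\nu_a^\theta\le\frac1\varepsilon+2^L(4W)^{2^L}\nu_a^\theta((1-\varepsilon,\infty)).$$

This proves (i) with $c_0=2^{-L}(4W)^{-2^L}$. The set $F$ is finite because $n_{S^\theta}(1-\varepsilon)<\infty$.

Now consider the geometric mean $\bar w_a=\prod_{l=0}^{L-1}(w_a^{(l)})^{1/L}$. Hölder's inequality yields

$$(\mathcal T\bar w)_a\le\prod_{l=0}^{L-1}\big(\mathcal Tw^{(l)}\big)_a^{1/L}=\bar w_a\big(w_a^{(L)}\big)^{1/L}\le(1+\varepsilon)\bar w_a.$$

For $w=(1+\varepsilon)^2\bar w$, it follows that

$$1+(1+\varepsilon)^{-3}w_a(S^\theta w)_a\le(1+\varepsilon)(\mathcal T\bar w)_a\le w_a.$$

Since $S^{-F}\le S^\theta$ entrywise, (ii) follows. □

### 6.5. Proofs of the results in Section 3

*Proof of Theorem 3.3.* (i) Multiplying $S$ by a constant preserves admissibility. It is therefore enough to prove, for $0<\varepsilon\le1/10$, that with the stated probability

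$$n_X(1+8\varepsilon)\le(1+\varepsilon)^2n_S(1-2\varepsilon)+r,\tag{6.8}$$

together with the same inequality with $X$ and $S$ interchanged.

Set to zero all blocks with $j_\ell\le r$, and call the result $S_0$, with matrix $X_0$. By (6.3), this decreases both counting functions by at most $r$. Below, "with high probability" means outside an event of probability at most $C(\varepsilon,\Lambda,\rho)r^{-\rho/4}$.

*Step 1: bounded row sums.* Apply Lemma 6.5 to $S_0$ with $\zeta=\varepsilon^2/160$. Denote the rescaled profile by $S_1$, its matrix by $X_1$, and the exceptional set by $F_1$. The row sums of $S_1$ are at most $\zeta^{-2}$, and its entries are at most $\Lambda^3\zeta^{-2}\max(j,r)^{-\rho}$. The same bounds hold for every further rescaling of $S_1$. So Lemma 6.3 applies to all these profiles, and its conclusions hold with high probability.

In particular, with high probability, the spectral measures of $X_1$ satisfy

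$$\sum_{a\in F_1}\int\frac{d\mu_a}{1+\lambda}\le2\zeta|F_1|.$$

Then $\sum_{a\in F_1}\mu_a([0,3])\le8\zeta|F_1|\le|F_1|/2$, and hence $|F_1|\le4n_{X_1}(3)$. We apply Lemma 6.2 at $t=1+8\varepsilon$. As $(1-\varepsilon)(1+8\varepsilon)\ge1+6\varepsilon$, we obtain

$$n_{X_0}(1+8\varepsilon)\le n_{X_1}(1+6\varepsilon)+\frac{160\zeta}\varepsilon n_{X_1}(3)\le(1+\varepsilon)n_{X_1}(1+6\varepsilon).\tag{6.9}$$

The same argument with the measures $\nu_a$ proves (6.9) for $S_0$ and $S_1$.

*Step 2: localization.* Apply Lemma 6.6 to $S_1$, obtaining $\theta$, $F$ and $c_0$. By part (i) of that lemma and (6.3), $c_0|F|\le2n_{S_1}(1-\varepsilon)$.

Next apply Lemma 6.3 to $S_1^\theta$ with $\eta=c_0/2$ and a continuous $\varphi$ between the indicators of $(1-\varepsilon,\infty)$ and $(1-2\varepsilon,\infty)$. With high probability, $c_0|F|/2\le2n_{X_1^\theta}(1-2\varepsilon)$. Altogether,

$$\frac{c_0}4|F|\le\min\{n_{S_1}(1-2\varepsilon),\,n_{X_1}(1-2\varepsilon)\}.\tag{6.10}$$

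By Lemma 6.6(ii), $n_{S_1^{-F}}((1+\varepsilon)^3)=0$. By Lemma 6.4, with high probability, $\|X_1^{-F}\|^2\le(1+\varepsilon)^4\le1+5\varepsilon$. Thus the spectral shift functions of $S_1$ and $F$ satisfy

$$\xi=n_{X_1},\qquad\bar\xi=n_{S_1}\qquad\text{on }[1+5\varepsilon,\infty).$$

*Step 3: the spectral shift.* Apply Lemma 6.3 to $S_1$ and $F$, with $\eta=c_0\varepsilon/4$ and a continuous probability density $\varphi$ supported in $[1+5\varepsilon,1+6\varepsilon]$. With high probability, monotonicity and (6.10) give

$$n_{X_1}(1+6\varepsilon)\le n_{S_1}(1+5\varepsilon)+\frac{c_0\varepsilon}4|F|\le(1+\varepsilon)n_{S_1}(1-2\varepsilon),$$

and the same with $X_1$ and $S_1$ interchanged. We combine this with (6.9) and with the bounds $n_{S_1}\le n_S$ and $n_{X_1}\le n_X$. This proves (6.8) and its counterpart.

(ii) Fix a small $\varepsilon$, let $x$ be large, and take $r=\varepsilon x$. For $t>\bar\lambda(x)$ we have $n_S(t)<x$. We apply the first inequality in (3.3) and let $t\downarrow\bar\lambda(x)$. With probability at least $1-Cx^{-\rho/4}$,

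$$\lambda_n\le(1+\varepsilon)\bar\lambda(x)\qquad\text{for all }n>(1+2\varepsilon)x.$$

If $\bar\lambda(x)>0$, we apply the second inequality at $t=(1+\varepsilon)^{-2}\bar\lambda(x)$, for which $n_S((1+\varepsilon)t)\ge x$. With the same bound on the probability,

$$\lambda_n\ge(1+\varepsilon)^{-2}\bar\lambda(x)\qquad\text{for all }n\le(1-2\varepsilon)x.$$

This is trivial if $\bar\lambda(x)=0$. The exceptional probabilities are summable along $x=(1+\varepsilon)^k$. The Borel-Cantelli lemma and monotonicity give (3.4), after letting $\varepsilon$ run through a sequence tending to zero. Summing (3.4) over the indices larger than $n$, and comparing the sums with integrals, gives (3.5). □

*Proof of Corollary 3.4.* Transposition changes neither $\lambda_n$ nor $\nu$, so in (i) we may assume that $d_2\ge2$. Take as blocks the harmonics of a given degree on $\mathbb S^{d_2}$. The variances are constant within each block. By (2.1), $|J_\ell|\ge c\,j_\ell^{(d_2-1)/d_2}\ge c\,j_\ell^{1/2}$. In (ii), take the blocks $\{k_2=0\}$ and $\{2^{\ell-1}\le k_2<2^\ell\}$ for $\ell\ge1$. □

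*Proof of Proposition 3.5.* Apart from a zero row and a zero column, $X$ is the direct sum of the blocks $k^{-1}G_k$, where the $G_k$ are independent $2\times2$ standard Gaussian matrices. The sum of the singular values of $\begin{pmatrix}a&b\\c&d\end{pmatrix}$ is

$$\max\Big\{\sqrt{(a+d)^2+(b-c)^2},\ \sqrt{(a-d)^2+(b+c)^2}\Big\}.$$

For $G_k$, these are two independent variables with tail $e^{-x^2/4}$. Their maximum has mean $A:=2\sqrt\pi-\sqrt{\pi/2}$, so $\mathbb E\,n_X(t)=At^{-1/2}+O(1)$.

Since $n_X(t)$ is a sum of independent variables with values in $[0,2]$, its variance is at most $2\mathbb E\,n_X(t)$. Chebyshev's inequality along $t=k^{-4}$ and monotonicity give $n_X(t)\sim At^{-1/2}$ almost surely.

For either row of the $k$-th block, (6.1) shows that $\nu_a$ is the law of $2k^{-2}U^2$, where $U$ has density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. As $\mathbb EU=8/(3\pi)$, we get $n_S(t)\sim\frac{16\sqrt2}{3\pi}t^{-1/2}$. Inverting the two relations completes the proof. □

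### 6.6. Proofs of the results in Section 4

Put

$$\Phi_S(t):=\int\log(1+\lambda/t)\,d\nu=\int_0^\infty\frac{n_S(\lambda)}{\lambda+t}\,d\lambda,$$

so that $\mathcal N(t)=-t\Phi_S'(t)$. We use Karamata's theorem for Stieltjes transforms and the monotone density theorem (Bingham et al., 1987, Section 1.7). For $\gamma>1$ and $A>0$, they show that the following relations are equivalent as $t\to0$:

$$n_S(t)\sim At^{-1/\gamma},\qquad\mathcal N(t)\sim c_\gamma At^{-1/\gamma},\qquad\Phi_S(t)\sim\gamma c_\gamma At^{-1/\gamma}.\tag{6.11}$$

They imply $\bar\lambda(x)\sim A^\gamma x^{-\gamma}$.

We also need that $\Phi_S$ is non-decreasing in the entries of $S$. As a function of one column $x$ of a finite matrix, $\log\det(I+XX^\top/t)$ equals a constant plus $\log(1+x^\top Rx)$, where $R\ge0$ is independent of $x$. By the inequality of Anderson (1955), its expectation does not decrease when the variances in $x$ increase. We pass to infinite matrices by monotone convergence, and to $\Phi_S$ by (6.2).

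*Proof of Theorem 4.1.* Consider first the profile $f(i,j)$ itself, and write $\Phi_f$ and $n_f$. Its $m$-lift has the measure $m\nu$ and the entries

$$m^{-1}f(\lceil i/m\rceil,\lceil j/m\rceil)\le m^{-1}f(i/m,j/m)=m^\gamma f(i,j).$$

Therefore $m\Phi_f(t)\le\Phi_f(m^{-\gamma}t)$ for all $m\in\mathbb N$. Since $\Phi_f$ is decreasing, it follows that

$$\lim_{t\to0}t^{1/\gamma}\Phi_f(t)=\sup_{t>0}t^{1/\gamma}\Phi_f(t)>0.$$

This limit is finite. Indeed, (6.3) gives, for every $r\in\mathbb N$,

$$n_f(t)\le2r+t^{-1}\sum_{i,j>r}f(i,j)\le2r+Cr^{1-\gamma}/t,$$

and hence $n_f(t)=O(t^{-1/\gamma})$. Thus (6.11) holds for $f$ with some $A\in(0,\infty)$. We put $C_f=A^\gamma$.

Now let $s_{ij}\sim f(i,j)$. By (6.3), deleting the first $r$ rows and columns changes $\Phi_S$ and $\Phi_f$ by $O(\log(1/t))$. After the deletion, the two profiles agree up to a factor that tends to $1$ as $r\to\infty$. By monotonicity, (6.11) holds for $S$ with the same $A$.

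Moreover, $f(x,y)\ge f(x,2y)\ge2^{-1-\gamma}f(x,y)$. So, for a fixed large $r$, the profile after deletion is admissible, with blocks $\{1,\dots,r\}$ and $(2^{\ell-1}r,2^\ell r]$, $\ell\ge1$. Theorem 3.3 applies to it, and the deletion changes $n_X$ by at most $2r$. The asymptotics of $\lambda_n$ and $e_n$ follow.

Finally, let $f(i,j)=b\,i^{-\alpha}j^{-\beta}$. The solution of (3.1) has the form

$$u_i=(1+xi^{-\alpha})^{-1},\qquad v_j=(1+yj^{-\beta})^{-1},$$

where $x=bt^{-1}\sum_jj^{-\beta}v_j$ and $y=bt^{-1}\sum_ii^{-\alpha}u_i$. Hence

$$\mathcal N=\sum_i\frac{x}{x+i^\alpha}=\sum_j\frac y{y+j^\beta}=\frac{txy}b.$$

As $t\to0$ we have $\mathcal N\to\infty$, so $x,y\to\infty$. Comparison with integrals gives $\mathcal N\sim c_\alpha x^{1/\alpha}\sim c_\beta y^{1/\beta}$. Eliminating $x$ and $y$, we find $\mathcal N^\gamma\sim b\,c_\alpha^\alpha c_\beta^\beta/t$. By (6.11), this is the stated value of $C_f$. □

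*Proof of Corollary 4.2.* By (2.1), the harmonic with index $i$ on $\mathbb S^d$ has degree $\sim(d!\,i/2)^{1/d}$. Part (i) is thus Theorem 4.1 with

$$f(x,y)=b\,(d_1!\,x/2)^{-\alpha_1}(d_2!\,y/2)^{-\alpha_2}.$$

Part (ii) with $d_1=d_2=d$ is Theorem 4.1 with

$$f(x,y)=\big((d!\,x/2)^{2/d}+(d!\,y/2)^{2/d}\big)^{-\delta}.$$

Let now $d_1<d_2$, and put $q_i=\sum_js_{ij}$. If $Y_i$ has degree $k$, then (2.1) gives

$$q_i\sim\frac{2k^{d_2-2\delta}}{(d_2-1)!}\int_0^\infty\frac{y^{d_2-1}\,dy}{(1+y^2)^\delta}\sim C_*i^{-\gamma},$$

where $C_*$ is the constant in the statement. Since $v_j\le1$,

$$\mathcal N(t)\le\sum_i\frac{q_i}{q_i+t}\sim c_\gamma(C_*/t)^{1/\gamma}.$$

Conversely, $\sum_j(1-v_j)=\mathcal N(t)$ and $\max_js_{ij}\le k^{-2\delta}$. Therefore

$$\sum_js_{ij}v_j\ge q_i-\mathcal N(t)k^{-2\delta}\ge q_i\big(1-Ct^{-1/\gamma}i^{-d_2/d_1}\big).$$

Fix $\eta>0$. Because $d_2>d_1$, the last factor tends to $1$ uniformly for $i\ge\eta t^{-1/\gamma}$. The remaining rows contribute at most $\eta t^{-1/\gamma}$ to $\sum_iq_i/(q_i+t)$. Letting $\eta\to0$, we obtain $\mathcal N(t)\sim c_\gamma(C_*/t)^{1/\gamma}$. As $d_2\ge2$, the result follows from (6.11) and Corollary 3.4(i). □

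## References

- Alegría, A., Cleanthous, G. and Georgiadis, A. G.: 2026, Karhunen-Loève expansion and regularity of isotropic random fields on the product of spheres, arXiv:2612.27402.
- Alegría, A., Cleanthous, G., Georgiadis, A. G., Porcu, E. and White, P. A.: 2024, Gaussian random fields on the product of spheres: Theory and applications, *Electronic Journal of Statistics* **18**.
- Alt, J., Erdős, L. and Krüger, T.: 2017, Local law for random Gram matrices, *Electronic Journal of Probability* **22**.
- Anderson, T. W.: 1955, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proceedings of the American Mathematical Society* **6**, 170–176.
- Bandeira, A. S., Boedihardjo, M. T. and van Handel, R.: 2023, Matrix concentration inequalities and free probability, *Inventiones Mathematicae* **234**, 419–487.
- Bingham, N. H., Goldie, C. M. and Teugels, J. L.: 1987, *Regular Variation*, Cambridge University Press.
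- Cadilhac, L.: 2018, Majorization, interpolation and noncommutative Khintchine inequality, arXiv:1812.03861.
- Cheng, C.: 2026, Dimension-free spectral laws and the risk of spectral filters, arXiv:2611.21254.
- Cheng, C. and Montanari, A.: 2024, Dimension free ridge regression, *Annals of Statistics* **52**.
- Girko, V. L.: 1990, *Theory of Random Determinants*, Kluwer.
- Griebel, M. and Harbrecht, H.: 2014, Approximation of bi-variate functions: singular value decomposition versus sparse grids, *IMA Journal of Numerical Analysis* **34**, 28–54.
- Hachem, W., Loubaton, P. and Najim, J.: 2007, Deterministic equivalents for certain functionals of large random matrices, *Annals of Applied Probability* **17**, 875–930.
- Hannachi, A., Jolliffe, I. T. and Stephenson, D. B.: 2007, Empirical orthogonal functions and related techniques in atmospheric science: A review, *International Journal of Climatology* **27**, 1119–1152.
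- Krein, M. G.: 1953, On the trace formula in perturbation theory, *Matematicheskii Sbornik* **33**, 597–626.
- Landa, B., Strino, F., Parisi, F., Li, R. and Kluger, Y.: 2026, Blind noise equalization for large data matrices under general variance profiles, arXiv:2611.08784.
- Latała, R., van Handel, R. and Youssef, P.: 2018, The dimension-free structure of nonhomogeneous random matrices, *Inventiones Mathematicae* **214**, 1031–1080.
- Lehner, F.: 1999, Computing norms of free operators with matrix coefficients, *American Journal of Mathematics* **121**, 453–486.
- Lorenz, E. N.: 1956, *Empirical Orthogonal Functions and Statistical Weather Prediction*, Scientific Report 1, Statistical Forecasting Project, MIT.
- Lust-Piquard, F.: 1986, Inégalités de Khintchine dans $C_p$ ($1<p<\infty$), *Comptes Rendus de l'Académie des Sciences, Série I* **303**, 289–292.
- Pisier, G. and Ricard, É.: 2017, The non-commutative Khintchine inequalities for $0<p<1$, *Journal of the Institute of Mathematics of Jussieu* **16**, 1103–1123.
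- Schmidt, E.: 1907, Zur Theorie der linearen und nichtlinearen Integralgleichungen. I, *Mathematische Annalen* **63**, 433–476.
- Shlyakhtenko, D.: 1996, Random Gaussian band matrices and freeness with amalgamation, *International Mathematics Research Notices* **1996**(20), 1013–1025.
- Temlyakov, V. N.: 1989, Approximation of functions with a bounded mixed derivative, *Proceedings of the Steklov Institute of Mathematics* **178**.
- Zhao, G.: 2026, A two-spectrum deterministic equivalent for random skew-kernel matrices, arXiv:2611.23095.
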